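\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{\normalfont\textsc{Algorithm}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{Interpolating the Iterates: a Short Convergence Proof for the
Convex-Concave Linearization Method for BMIs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given for the convergence theorem of Tran Dinh,
Gumussoy, Michiels and Diehl on optimization with convex-concave matrix
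inequalities. The idea is to join consecutive primal-dual iterates by segments.
One inequality, affine in the multiplier, shows that every accumulation point
of this path is a KKT point. When there are finitely many KKT points,
convergence of both the iterates and the multipliers then follows from the
intermediate value theorem. The original proof uses two conditions that its
statement does not list: Slater's condition and a fixed regularization term.
We need only weaker forms of them, and two examples show that neither can be
dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}
Bilinear matrix inequalities (BMIs) describe many controller design problems,
among them static output feedback. A bilinear matrix mapping is a difference of
two mappings that are convex in the semidefinite order. Linearizing the second
one gives a convex inner approximation of the feasible set, over which the next
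iterate can be computed. Tran Dinh \textit{et al} \cite{TGMD} built an
algorithm on this observation. Their main theorem \cite[Theorem 4.1]{TGMD} makes
two assertions about the iterates $x^k$ and the multipliers $\Lambda^k$:
\begin{itemize}
\item[(C1)] all accumulation points of $\{(x^k,\Lambda^k)\}$ are KKT points;
\item[(C2)] when there are only finitely many KKT points,
$\{(x^k,\Lambda^k)\}$ converges to one of them.
\end{itemize}

Several arguments are available for results of this type. The one in \cite{TGMD}
derives a descent estimate, obtains closedness of the solution mapping of the
subproblem from a sensitivity theorem of Freund \textit{et al} \cite{FJV}, and
applies a theorem of Meyer \cite{Meyer} to the primal sequence. A later version
for general inner approximations \cite[Theorem 3.2]{TMD} appeals to Zangwill's
theorem. For scalar constraints, Lu \cite[Theorem 3.4]{Lu} used Robinson's error
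bound to show that a primal accumulation point is stationary if Slater's
condition holds there. Lee and Hu \cite{LH} obtained a stationary accumulation
point for a related BMI method under the Mangasarian--Fromovitz condition, and
Dolgopolik \cite{Dolgopolik} studied convergence to critical points for general
cone constraints.

The closest work, and the most direct argument known to us, is that of Tran Dinh
and Diehl \cite[Theorem 2]{TD} for scalar constraints. They assume that the
primal-dual sequence is bounded and obtain (C1) by taking limits in the KKT
system of the subproblem. For (C2) they refer to a classical technique without
giving details. The classical argument of Ostrowski \cite{Ostrowski} (see also
\cite[Lemma 4.10]{MS}) requires the increments of the sequence to vanish, and
descent gives this for $x^k$ but not for $\Lambda^k$. To complete that route one
bounds the multipliers, proves convergence of $x^k$, and then shows that the
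multiplier at the limit is unique.

\vskip 0.1cm
\noindent\textbf{Contribution.}
We prove (C1) and (C2) by one argument, which uses no solution mapping,
sensitivity theorem, error bound or abstract convergence theorem. The point is
that the proof of (C1) applies unchanged to the \emph{segments} between
consecutive pairs $(x^k,\Lambda^k)$, however long they are. The segments form a
continuous path, so jumps of the multipliers are harmless, and no separate
argument for their uniqueness or convergence is needed.

This observation is the only part of the proof that we believe to be new. The
estimate in Lemma~\ref{le:key} is a matrix form of \cite[inequality (15)]{TD}.
Bounding multipliers through a Slater point is classical, see
\cite[Lemma 1]{NO}. The connectedness idea is Ostrowski's, and interpolated
iterates are a standard device in stochastic approximation \cite{Benaim}.

The hypotheses need a comment. The proof in \cite{TGMD} invokes Slater's
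condition for the subproblems and works with one fixed regularization term,
also when the objective is strongly convex. These conditions are missing from
the printed statement, and \emph{without them that statement is false}
(Section~\ref{sec:examples}). We prove both conclusions in full under weaker
conditions: the regularization is bounded and, for (C2) only, Slater's condition
holds at a single accumulation point. The structural, second order and strict
complementarity assumptions of \cite{TGMD} are not needed in
Theorem~\ref{th:main}.

\vskip 0.1cm
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} states
the problem. Section~\ref{sec:alg} recalls the algorithm and proves the theorem.
The two counterexamples are in Section~\ref{sec:examples}. The Appendix treats a
variant with a rectangular regularization matrix.

\section{Preliminaries}\label{sec:prelim}
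Let $\mathcal{S}$ be the space of symmetric block diagonal matrices with $l$
blocks of prescribed sizes. It carries the semidefinite order $\preceq$, the
inner product $A\circ B:=\trace(AB)$ and the associated norm. For
$\Lambda\succeq0$ we have $\norm{\Lambda}\le\trace(\Lambda)$, and $A\preceq B$
implies $\Lambda\circ A\le\Lambda\circ B$.

A mapping $H:\R^n\to\mathcal{S}$ is \textit{psd-convex} if
$H(x+t(y-x))-H(x)\preceq t[H(y)-H(x)]$ for all $x,y$ and all $t\in[0,1]$. In
that case $\Lambda\circ H$ is convex for each $\Lambda\succeq0$. If $H$ is
differentiable, dividing by $t$ and letting $t\downarrow0$ gives
\begin{equation}\label{eq:tangent}
H(x)+DH(x)(y-x)\preceq H(y).
\end{equation}
A function $\varphi$ is \textit{$\sigma$-convex} if
$\varphi-\frac{\sigma}{2}\norm{\cdot}^2$ is convex, and \textit{strongly convex}
if this holds for some $\sigma>0$. A differentiable $\sigma$-convex function
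satisfies
\begin{equation}\label{eq:strong}
\varphi(y)\ge\varphi(x)+\nabla\varphi(x)^T(y-x)+\tfrac{\sigma}{2}\norm{y-x}^2 .
\end{equation}

\section{Problems with convex-concave matrix inequality constraints}
\label{sec:problem}
The problem under study is
\begin{equation}\label{eq:P}
\min_x\ f(x)\quad\text{s.t.}\quad F(x):=G(x)-H(x)\preceq0,\quad x\in\Omega,
\end{equation}
where $f:\R^n\to\R$ is convex, $G,H:\R^n\to\mathcal{S}$ are psd-convex and
$\Omega\subseteq\R^n$ is closed and convex. The $l$ constraints
$G_i-H_i\preceq0$ of \cite{TGMD} are the blocks of $F\preceq0$, and their
multipliers are the blocks of one matrix $\Lambda\in\mathcal{S}$. We write $\D$
for the feasible set. A pair $(x,\Lambda)\in\D\times\mathcal{S}$ is a
\textit{KKT point} if\footnote{We take the normal cone of $\Omega$ with its
usual sign, as in the appendix of \cite{TGMD}. The sign is reversed in the
definition printed there.}
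\begin{equation}\label{eq:KKT}
\Lambda\succeq0,\quad\Lambda\circ F(x)=0,\quad
\nabla(f+\Lambda\circ F)(x)^T(y-x)\ge0\quad\forall y\in\Omega .
\end{equation}

\begin{assumption}\label{as:data}
$f$, $G$ and $H$ are continuously differentiable, and $\D$ is nonempty and
bounded (hence compact).
\end{assumption}

Linearizing $H$ at $x$ gives
\[
F_x(y):=G(y)-H(x)-DH(x)(y-x).
\]
This mapping is psd-convex in $y$ and continuous in $(x,y)$. By its definition
and \eqref{eq:tangent},
\begin{equation}\label{eq:model}
F(y)\preceq F_x(y),\qquad F_x(x)=F(x),\qquad DF_x(x)=DF(x).
\end{equation}
We say that \textit{Slater's condition holds at $x$} if $F_x(y)\prec0$ for some
$y\in\Omega$.

\section{The algorithm and its convergence}\label{sec:alg}

\subsection{The algorithm}
The method of \cite{TGMD} is recalled below. Its stopping test is omitted,
since the theorem concerns infinite sequences, and the starting point is
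allowed to be any feasible point.

\begin{algorithm}\label{alg:A}
Take $x^0\in\D$. For $k=0,1,\dots$, choose $\rho_k\ge0$ and
$Q_k\in\R^{n\times n}$, and compute a solution $x^{k+1}$ and an associated
multiplier $\Lambda^{k+1}$ of the convex problem
\begin{equation}\label{eq:sub}
\min_y\ f_k(y):=f(y)+\tfrac{\rho_k}{2}\norm{Q_k(y-x^k)}^2
\quad\text{s.t.}\quad F_{x^k}(y)\preceq0,\quad y\in\Omega .
\end{equation}
\end{algorithm}

In terms of the Lagrangian $L_k:=f_k+\Lambda^{k+1}\circ F_{x^k}$, this means
that $x^{k+1}$ is feasible for \eqref{eq:sub} and
\begin{equation}\label{eq:subKKT}
\begin{gathered}
\Lambda^{k+1}\succeq0,\qquad\Lambda^{k+1}\circ F_{x^k}(x^{k+1})=0,\\
\nabla L_k(x^{k+1})^T(y-x^{k+1})\ge0\quad\forall y\in\Omega .
\end{gathered}
\end{equation}

\subsection{Convergence analysis}
Throughout, $\{(x^k,\Lambda^k)\}$ is a sequence produced by
Algorithm~\ref{alg:A}.

\begin{assumption}\label{as:reg}
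The matrices $\rho_kQ_k^TQ_k$ are bounded. Moreover, either $f$ is strongly
convex, or $\rho_k\equiv\rho>0$ and $Q_k\equiv Q$ has full row rank.
\end{assumption}

The alternative is that of \cite{TGMD}, and the bound is also assumed in
\cite{TMD}. In the second case $Q$ is invertible. Thus in both cases there are
$\sigma>0$ and $c\ge0$, independent of $k$, such that $f_k$ is $\sigma$-convex
and $f(y)\le f_k(y)\le f(y)+c\norm{y-x^k}^2$ for all $y$.

\begin{lemma}\label{le:key}
Let Assumptions \ref{as:data} and \ref{as:reg} hold. For all $k\ge0$ and
$y\in\Omega$,
\begin{equation}\label{eq:key}
f(x^{k+1})+\tfrac{\sigma}{2}\norm{y-x^{k+1}}^2
\le f(y)+c\norm{y-x^k}^2+\Lambda^{k+1}\circ F_{x^k}(y).
\end{equation}
Moreover, $x^k\in\D$, the values $f(x^k)$ are nonincreasing, and
$x^{k+1}-x^k\to0$.
\end{lemma}

\begin{proof}
The function $L_k$ is $\sigma$-convex, so \eqref{eq:strong} and
\eqref{eq:subKKT} give
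$L_k(y)\ge f_k(x^{k+1})+\frac{\sigma}{2}\norm{y-x^{k+1}}^2$. The two bounds on
$f_k$ turn this into \eqref{eq:key}. The iterates lie in $\D$ because
$F(x^{k+1})\preceq F_{x^k}(x^{k+1})\preceq0$. Taking $y=x^k$ in \eqref{eq:key}
and using $F_{x^k}(x^k)=F(x^k)\preceq0$, we get
\[
\tfrac{\sigma}{2}\norm{x^{k+1}-x^k}^2\le f(x^k)-f(x^{k+1}).
\]
Hence $f(x^k)$ is nonincreasing. It is bounded below since $\D$ is compact, so
the right-hand side tends to zero.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:data} and \ref{as:reg} hold.
\begin{itemize}
\item[\textup{a)}] All accumulation points of $\{(x^k,\Lambda^k)\}$ are KKT
points of \eqref{eq:P}.
\item[\textup{b)}] Such an accumulation point exists if Slater's condition holds
at some accumulation point of $\{x^k\}$.
\item[\textup{c)}] If $\{(x^k,\Lambda^k)\}$ has an accumulation point and
\eqref{eq:P} has finitely many KKT points, then $\{(x^k,\Lambda^k)\}$ converges
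to a KKT point.
\end{itemize}
\end{theorem}

\begin{proof}
Define a continuous path $z(t)=(x(t),\Lambda(t))$, $t\ge1$, by
\[
z(k+\theta):=(1-\theta)(x^k,\Lambda^k)+\theta(x^{k+1},\Lambda^{k+1}),
\qquad k=1,2,\dots,\quad\theta\in[0,1].
\]
Suppose that $t_j\to\infty$ and $x(t_j)\to\bar x$, and put
$k_j:=\lfloor t_j\rfloor$. By Lemma~\ref{le:key}, both $x^{k_j-1}$ and $x^{k_j}$
tend to $\bar x$. Hence $\bar x\in\D$ and $f(\bar x)\le f(x^k)$ for every $k$.

Fix $y\in\Omega$ and $\varepsilon>0$. For large $j$ and $k\in\{k_j-1,k_j\}$,
continuity gives $c\norm{y-x^k}^2\le c\norm{y-\bar x}^2+\varepsilon$ and
$F_{x^k}(y)\preceq F_{\bar x}(y)+\varepsilon I$. By \eqref{eq:key}, the
inequality
\begin{equation}\label{eq:half}
f(\bar x)\le f(y)+c\norm{y-\bar x}^2+\varepsilon
+\Lambda\circ[F_{\bar x}(y)+\varepsilon I]
\end{equation}
then holds for $\Lambda=\Lambda^{k_j}$ and for $\Lambda=\Lambda^{k_j+1}$.
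\emph{Being affine in $\Lambda$, it also holds for $\Lambda=\Lambda(t_j)$.}

\smallskip
a) We prove more: if $t_j\to\infty$ and $z(t_j)\to(\bar x,\bar\Lambda)$, then
$(\bar x,\bar\Lambda)$ is a KKT point. Clearly $\bar\Lambda\succeq0$. Letting
$j\to\infty$ and then $\varepsilon\downarrow0$ in \eqref{eq:half}, we obtain
\[
f(\bar x)\le\varphi(y):=f(y)+c\norm{y-\bar x}^2+\bar\Lambda\circ F_{\bar x}(y)
\qquad\forall y\in\Omega .
\]
But $\varphi(\bar x)=f(\bar x)+\bar\Lambda\circ F(\bar x)\le f(\bar x)$. Hence
$\bar\Lambda\circ F(\bar x)=0$ and $\bar x$ minimizes $\varphi$ on $\Omega$, so
that $\nabla\varphi(\bar x)^T(y-\bar x)\ge0$ for all $y\in\Omega$. Since
$\nabla\varphi(\bar x)=\nabla(f+\bar\Lambda\circ F)(\bar x)$ by
\eqref{eq:model}, this is \eqref{eq:KKT}.

\smallskip
b) Take integers $t_j\to\infty$ with $x^{t_j}\to\bar x$, where Slater's
condition holds at $\bar x$. Choose $y\in\Omega$ and $\varepsilon>0$ with
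$F_{\bar x}(y)\preceq-2\varepsilon I$. For large $j$, \eqref{eq:half} gives
\[
\varepsilon\trace(\Lambda^{t_j})\le
f(y)-f(\bar x)+c\norm{y-\bar x}^2+\varepsilon .
\]
So $\{(x^{t_j},\Lambda^{t_j})\}$ is bounded and has an accumulation point.

\smallskip
c) Let $z^*$ be an accumulation point of $\{(x^k,\Lambda^k)\}$. For every
sufficiently small $r>0$, the sphere of radius $r$ about $z^*$ contains no KKT
point. The path cannot meet this compact sphere at arbitrarily large times,
since the claim proved in a) would then put a KKT point on it. But the path is
inside the sphere at arbitrarily large times. By the intermediate value theorem
it eventually stays inside. Thus $z(t)\to z^*$, and $z^*$ is a KKT point by a).
\end{proof}

Part a) is (C1). Since $\D$ is compact, $\{x^k\}$ has an accumulation point in
$\D$, so parts b) and c) give (C2) under the Slater condition used in
\cite{TGMD}.

\begin{remark}\label{re:sharp}
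A convergent sequence has an accumulation point. For a finite KKT set, part c)
therefore gives a necessary and sufficient condition: $\{(x^k,\Lambda^k)\}$
converges if and only if $\norm{\Lambda^k}\not\to\infty$. Also, the proof needs
only arbitrarily small spheres free of KKT points. It remains valid if the KKT
set is countable, or if $z^*$ is an isolated point of it.
\end{remark}

\begin{remark}\label{re:rect}
The algorithm in \cite{TGMD} is initialized with a square matrix $Q_0$, and we
have followed this. The words ``full row rank'' might also be read as admitting
a rectangular $Q$. The Appendix shows that, under the hypotheses used in
\cite{TGMD}, the proof covers this reading too.
\end{remark}

\section{Examples on the role of the hypotheses}\label{sec:examples}
Besides a bounded feasible set and the alternative in Assumption~\ref{as:reg},
the printed statement of \cite[Theorem 4.1]{TGMD} assumes the following.
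\begin{enumerate}
\item The starting point is strictly feasible.
\item The function $f$ is quadratic, $\Omega$ is given by linear matrix
inequalities (LMIs), and each block of $G$ has the form $XW^{-1}X^T-Y$ with a
fixed $W\succ0$.
\item The subproblem, written with LMI constraints, has a KKT point at which the
second order sufficient condition and strict complementarity hold. The latter
means that the multiplier and the slack matrix have a positive definite sum.
\end{enumerate}
We show that these assumptions replace neither Slater's condition nor the bound
on the regularization. Let $x=(s,u)\in\R^2$ and
\[
f(x)=\tfrac12(s+1)^2+\tfrac12u^2,\qquad G(x)=u^2-s,\qquad H(x)=s^2-s .
\]
The constraint is the BMI $(u-s)(u+s)\le0$, and at $\bar x=(\bar s,\bar u)$ we
have
\[
F_{\bar x}(s,u)=u^2-\bar s(2s-\bar s).
\]
Let $\Omega$ be a bounded box with $e:=(-1,0)$ in its interior. Then item 2
holds. The function $f$ is strongly convex, so the second order condition in
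item 3 is automatic.

The only KKT point is $(e,0)$. Indeed, $y=(s,0)$ in \eqref{eq:KKT} gives
$(1+2\Lambda)u^2\le0$, so $u=0$. Complementarity then gives $\Lambda s=0$, and
$y=e$ gives $(s+1)^2\le0$. Hence $s=-1$ and $\Lambda=0$.

\subsection{Failure of (C2) without Slater's condition}
Take $\Omega=[-\frac32,\frac32]^2$, $\rho_k\equiv1$ and $Q_k\equiv0$. The
subproblem at $\bar x\in\Omega$ has the following solution $(s,u)$, multiplier
$\lambda$ and slack $a:=\bar s(2s-\bar s)$:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
 & (s,u) & \lambda & a\\ \hline
\bar s>0 & (\bar s/2,\,0) & \frac{1}{2\bar s}+\frac14 & 0\\
\bar s=0 & e & 1 & 0\\
\bar s<0 & e & 0 & |\bar s|(2-|\bar s|)
\end{array}
\]
The LMI form of the constraint is
$\left[\begin{smallmatrix}\bar s(2s-\bar s)&u\\u&1\end{smallmatrix}\right]
\succeq0$, with multiplier $\diag(\lambda,0)$ and slack $\diag(a,1)$. In each
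case $\lambda+a>0$ and the box is inactive. Thus item 3 holds at \emph{every}
$\bar x\in\Omega$. Nevertheless, from the strictly feasible point $x^0=(1,0)$ we
get
\[
x^k=(2^{-k},0),\qquad\Lambda^{k+1}=2^{k-1}+\tfrac14 .
\]
The multipliers diverge and $x^k$ tends to the origin, which is not stationary.
Slater's condition fails there, since $F_0(s,u)=u^2$. A similar degeneracy, for
the constraint $x^4\le x^2$, appears in Pang \textit{et al} \cite{PRA}.

\subsection{Failure of (C1) with unbounded regularization}
Take $\Omega=[-\frac32,-\frac14]\times[-\frac32,\frac32]$, $\rho_k=2^k$ and
$Q_k\equiv I$. For every $\bar x\in\D$ we have
$F_{\bar x}(e)=\bar s(2+\bar s)<0$, so Slater's condition holds on all of $\D$.
The objective of the subproblem at $\bar x$ has the unconstrained minimizer
$(e+\rho_k\bar x)/(1+\rho_k)$. This is a proper convex combination of a strictly
feasible point and a feasible point of the subproblem, so it satisfies all
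constraints strictly. It is therefore the solution, its multiplier is zero, and
item 3 holds. From the strictly feasible point $x^0=(-\frac12,0)$ we get
\[
x^k-e=(x^0-e)\prod_{j=0}^{k-1}(1+2^{-j})^{-1}.
\]
The product has a positive limit. Hence $(x^k,\Lambda^k)$ converges to a point
other than $(e,0)$, and this limit is not a KKT point.

\section{Concluding remarks}
The convergence theorem of \cite{TGMD} follows from the single inequality
\eqref{eq:key}. Testing it at the current iterate gives descent, at an arbitrary
point gives the KKT conditions in the limit, and at a Slater point gives a
bounded subsequence. Because it is affine in the multiplier, the limit argument
extends to the interpolating path, and convergence of the whole primal-dual
sequence follows. The argument gives no rate, and it does not decide convergence
when the accumulation points lie in a continuum of KKT points.

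\appendix
\section*{Appendix: a rectangular regularization matrix}
Let Assumption~\ref{as:data} hold, and let $\rho_k\equiv\rho$ and $Q_k\equiv Q$,
where $Q$ is any matrix with $n$ columns. As in the proof in \cite{TGMD}, suppose
that $f$ is quadratic and that the subproblem at each $x\in\D$ satisfies
Slater's condition and the second order sufficient condition. The latter says
that, at a solution, the objective has positive curvature along every nonzero
feasible direction in which its derivative vanishes. This solution is unique,
because the objective would be constant on a segment joining two solutions.

The proof of Lemma~\ref{le:key} is valid with $\sigma=0$, except for the
conclusion $x^{k+1}-x^k\to0$. The proof of Theorem~\ref{th:main} uses $\sigma>0$
only through that conclusion. As $\D$ is compact, it thus suffices to show that
$x=x'$ whenever $(x^k,x^{k+1})\to(x,x')$ along a subsequence.

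Monotonicity of $f(x^k)$ gives $f(x)=f(x')$. Choose $y\in\Omega$ and
$\varepsilon>0$ with $F_x(y)\preceq-2\varepsilon I$. Far along the subsequence
$F_{x^k}(y)\preceq-\varepsilon I$, so \eqref{eq:key} bounds
$\trace(\Lambda^{k+1})$, and we may assume that $\Lambda^{k+1}$ converges.
Passing to the limit in the constraints of \eqref{eq:sub} and in
\eqref{eq:subKKT}, we see that $x'$ solves the convex subproblem at $x$. The
point $x$ is feasible for this subproblem, and its objective value $f(x)=f(x')$
does not exceed that of $x'$. By uniqueness, $x=x'$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Benaim}
M.~Bena\"{\i}m.
A dynamical system approach to stochastic approximations.
\textit{SIAM J. Control Optim.}, 34:437--472, 1996.

\bibitem{Dolgopolik}
M.~V. Dolgopolik.
DC semidefinite programming and cone constrained DC optimization: theory and
local search methods. arXiv:2102.01481, 2021.

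\bibitem{FJV}
R.~W. Freund, F.~Jarre and C.~H. Vogelbusch.
Nonlinear semidefinite programming: sensitivity, convergence, and an application
in passive reduced-order modeling.
\textit{Math. Program.}, 109:581--611, 2007.

\bibitem{LH}
D.~Lee and J.~Hu.
A sequential parametric convex approximation method for solving bilinear matrix
inequalities. \textit{Optim. Lett.}, 13:741--759, 2019.

\bibitem{Lu}
Z.~Lu.
Sequential convex programming methods for a class of structured nonlinear
programming. arXiv:1210.3039, 2012 (revised 2022).

\bibitem{Meyer}
R.~R. Meyer.
Sufficient conditions for the convergence of monotonic mathematical programming
algorithms. \textit{J. Comput. System Sci.}, 12:108--121, 1976.

\bibitem{MS}
J.~J. Mor\'e and D.~C. Sorensen.
Computing a trust region step.
\textit{SIAM J. Sci. Statist. Comput.}, 4:553--572, 1983.

\bibitem{NO}
A.~Nedi\'c and A.~Ozdaglar.
Approximate primal solutions and rate analysis for dual subgradient methods.
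\textit{SIAM J. Optim.}, 19:1757--1780, 2009.

\bibitem{Ostrowski}
A.~M. Ostrowski.
\textit{Solution of Equations and Systems of Equations}, 2nd edition.
Academic Press, New York, 1966.

\bibitem{PRA}
J.-S. Pang, M.~Razaviyayn and A.~Alvarado.
Computing B-stationary points of nonsmooth DC programs.
\textit{Math. Oper. Res.}, 42:95--118, 2017. arXiv:1511.01796.

\bibitem{TD}
Q.~Tran Dinh and M.~Diehl.
Sequential convex programming methods for solving nonlinear optimization
problems with DC constraints. arXiv:1107.5841, 2011.

\bibitem{TGMD}
Q.~Tran Dinh, S.~Gumussoy, W.~Michiels and M.~Diehl.
Combining convex-concave decompositions and linearization approaches for solving
BMIs, with application to static output feedback. arXiv:1109.3320, 2011.
Journal version: \textit{IEEE Trans. Automat. Control}, 57:1377--1390, 2012.
Our numbering and comments refer to the arXiv version.

\bibitem{TMD}
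Q.~Tran Dinh, W.~Michiels and M.~Diehl.
An inner convex approximation algorithm for BMI optimization and applications in
control. arXiv:1202.5488, 2012.

\end{thebibliography}

\end{document}
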